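# The Complexity of Loss-Augmented Inference for Contingency Table Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin methods for multilabel prediction repeatedly maximize the sum of a loss and a linear score over all $2^m$ labelings. When the loss is a function of the contingency table, the standard algorithm takes $O(m^2)$ time. We ask which properties of the loss determine this cost. For an arbitrary such loss with values in $\{0,\dots,\kappa\}$, where $\kappa$ and the scores have $O(\log m)$ bits, we give a deterministic exact algorithm that takes
$$\tilde O\big(m+\min\{\kappa m^{2/3},\ m\sqrt{\kappa},\ m^2\}\big)$$
time per call, after preprocessing that is nearly linear in the size of the loss table. The bound comes from counting vertices of lattice polytopes. Under the online matrix-vector (OMv) conjecture, its exponent is optimal for every $\kappa=m^\lambda$, even for monotone losses. For real-valued losses, the same algorithm has a conditionally optimal tradeoff between time and additive error. Finally, a contingency table loss given by a fixed semialgebraic formula needs only $O(m\log m)$ operations and no preprocessing.

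## 1 Introduction

Multilabel predictions are often evaluated with losses that do not split over the $m$ classes. Many of these, including the F-measure and Jaccard losses, depend only on the contingency table. Large margin training with such a loss relies on *loss-augmented inference*: finding the labeling that maximizes loss plus score. This is the update step of the Predtron algorithm of Jain, Natarajan and Tewari [1], and the separation step of Joachims' multivariate SVM [2]. Both papers sort the scores and then try each of the $O(m^2)$ possible tables.

This looks unavoidable for a general loss, which has that many entries. However, the loss stays fixed while the scores change, so it only has to be read once. The analysis of Predtron also suggests a parameter to study: its loss bound grows with the ratio $C_{\mathbf L}/c_{\mathbf L}$ of the largest to the smallest non-zero loss. *Does this ratio also govern the time needed for an update?*

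We show that it does when the loss values are integer multiples of $c_{\mathbf L}$. More generally, suppose the values lie in $\{0,\dots,\kappa\}$. With preprocessing and $O(\log m)$-bit inputs, we obtain the following times for exact inference, up to logarithmic factors.

| Range of the loss | Time per call |
|---|---|
| $\kappa\le m^{1/3}$ | $m$ |
| $m^{1/3}\le\kappa\le m^{2/3}$ | $\kappa m^{2/3}$ |
| $m^{2/3}\le\kappa\le m^{2}$ | $m\sqrt\kappa$ |
| $\kappa\ge m^2$ | $m^2$ |

No row can be improved by a polynomial factor unless the OMv conjecture fails. For example, integer losses on the scale of the Hamming loss have exponent $3/2$.

A single branch and bound algorithm attains all four rows. A constant fraction of the candidates that survive any phase of the search lie in convex position on the graph of the loss, and a set of lattice points in convex position cannot be large. The same algorithm handles real-valued losses with additive error $\epsilon$ in time $\tilde O(m+C_{\mathbf L}/\epsilon)$. A separate and simpler argument gives $O(m\log m)$ time, without preprocessing, for every fixed semialgebraic loss.

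**Related Work.** The quadratic algorithm is due to Joachims [2] and also appears in [1, Appendix C.2]. Faster routines exist for particular losses, such as precision at $k$ [2] and intersection over union [3]. Mohapatra et al. [4] give optimal comparison-based inference for a different family, which contains the AP and NDCG ranking losses. Other methods avoid the problem by changing the surrogate or the training procedure [5, 6], as does the loss driven variant of Predtron. We know of no earlier subquadratic bound for all integer losses of a given range, or for all semialgebraic losses.

Our tools are classical. Branch and bound over rectangles for separable objectives goes back to Falk and Soland [7], and approximation of convex functions by chords is analyzed by Rote [8]. Bringmann and Cassis [9] combine near-convexity with integrality in a different problem, min-plus convolution. We also use Andrews' theorem on lattice polytopes [10] and Monge matrix searching [11]. The main new steps are the convex position argument and the reduction that matches it.

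## 2 Framework and Main Result

### 2.1 Losses and the Surrogate

A label is a set $y\subseteq[m]$, with sign vector $\mathbf v^y$, and a prediction is a vector $\mathbf v\in\{\pm1\}^m$. Let $a,b,c,d$ count the true positives, false positives, false negatives and true negatives. We consider losses $\mathbf L(\mathbf v,y)=f(a,b,c,d)\in[0,C_{\mathbf L}]$. For a score $t\in\mathbb R^m$, the surrogate is
$$\phi(t,y)=\max_{\mathbf v\in\{\pm1\}^m}\ \mathbf L(\mathbf v,y)-\langle \mathbf v^y-\mathbf v,\,t\rangle. \tag{1}$$
Any normalization of $\mathbf v$ is absorbed into $t$. An *$\epsilon$-maximizer* is a $\mathbf v$ whose objective is at least $\phi(t,y)-\epsilon$. It yields the $\epsilon$-subgradient $\mathbf v-\mathbf v^y$.

Let $P=|y|$ and $N=m-P$. We assume $P,N\ge1$, since otherwise there are only $m+1$ tables to try. Flipping coordinate $i$ of $\mathbf v^y$ costs $2v^y_it_i$ in score. Let $G_1(b)$ be the sum of the $b$ smallest flip costs outside $y$, and let $G_2(c)$ be the sum of the $c$ smallest inside $y$. Interpolated linearly, both functions are convex. For $z=(b,c)$, put
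$$F(z)=f(P-c,\,b,\,c,\,N-b),\qquad V(z)=F(z)-G_1(b)-G_2(c).$$
As in [1, 2], $\phi(t,y)$ is the maximum of $V$ over $\{0,\dots,N\}\times\{0,\dots,P\}$. A point $z$ gives a labeling with objective $V(z)$ in $O(m)$ time.

We call $F$ the *loss table*. It depends on $y$ only through $|y|$, so preprocessing is done once for each cardinality that occurs. In the setting of [2], $y$ is the same in all calls. Without preprocessing, an arbitrary table needs $\Omega(PN)$ reads: take $t=0$ and hide a single non-zero entry.

We count arithmetic operations and comparisons, and $\tilde O$ hides logarithmic factors. On $O(\log m)$-bit inputs, Algorithm 1 below uses only $O(\log m)$-bit rationals.

### 2.2 Convex Position

A set $S$ of table entries is *in convex position* if for every $z\in S$ there is a $\theta\in\mathbb R^2$ such that
$$F(z')>F(z)+\langle\theta,z'-z\rangle\qquad\text{for all }z'\in S\setminus\{z\}. \tag{2}$$
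Let $\Lambda(F)$ be the largest size of such a set. This quantity does not depend on the scores, and the algorithm does not need to know it.

### 2.3 Algorithm

The preprocessing supports one operation. Given a rectangle $Q$ of entries and $\theta\in\mathbb R^2$, $\mathrm{LinMax}(Q,\theta)$ returns a maximizer of $F(z)-\langle\theta,z\rangle$ over $Q$. We apply it on rectangles where $G_1$ and $G_2$ are nearly linear.

For a convex function $g$, let $\mathrm{sag}(x,x')$ be the largest amount by which the chord of $g$ over $[x,x']$ exceeds $g$. The chord over a single point has slope $0$. The *$\delta$-partition* of an integer interval is built greedily. Let $x_0$ be the left end, and let $x_{j+1}$ be the first integer $x>x_j$ in the interval with $\mathrm{sag}(x_j,x)>\delta$, if one exists. The *blocks* are the sets $\{x_j,\dots,x_{j+1}-1\}$, with the last block running to the right end. Every block has sag at most $\delta$. A *$\delta$-box* is the product of a block for $G_1$ and a block for $G_2$.

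---
**Algorithm 1** ChordSearch

---
1. Sort the flip costs and compute $G_1,G_2$
2. $I_r\leftarrow\{x\in\mathbb Z: G_r(x)\le\min G_r+C_{\mathbf L}\}$ for $r=1,2$
3. $\mathcal K\leftarrow\{I_1\times I_2\}$
4. **for** $\delta=C_{\mathbf L}/2,\ C_{\mathbf L}/4,\dots$ **do**
5. &emsp; Compute the $\delta$-partitions of $I_1$ and $I_2$
6. &emsp; $\mathcal Q\leftarrow$ the $\delta$-boxes that meet a member of $\mathcal K$
7. &emsp; $z_Q\leftarrow\mathrm{LinMax}(Q,\theta_Q)$ for $Q\in\mathcal Q$, where $\theta_Q$ holds the two chord slopes of $Q$
8. &emsp; $\hat z\leftarrow$ a point $z_Q$ with the largest value of $V$
9. &emsp; **if** $2\delta\le\epsilon$ **then return** the labeling given by $\hat z$
10. &emsp; $\mathcal K\leftarrow\{Q\in\mathcal Q: V(z_Q)\ge V(\hat z)-2\delta\}$
11. **end for**

---

**Theorem 1.** *Any loss table $F$ with values in $[0,C_{\mathbf L}]$ can be preprocessed in time $O(PN\log^3m)$ so that, for every score $t$ and every $0<\epsilon\le C_{\mathbf L}$, Algorithm 1 returns an $\epsilon$-maximizer of (1) in time*
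$$O\Big(\big(m\log m+\Lambda(F)\log^3m\big)\log\frac{2C_{\mathbf L}}{\epsilon}\Big).$$
*Its running time is also $O\big(m\log m\log\frac{2C_{\mathbf L}}\epsilon+\frac{C_{\mathbf L}}{\epsilon}\log^5m\big)$.*

By the second bound, every preprocessed loss admits inference with error $C_{\mathbf L}/m$ in nearly linear time. The first bound is logarithmic in $1/\epsilon$, which makes exact inference possible. All proofs are in the appendices.

## 3 Exact Inference

### 3.1 Integer-Valued Losses

When $F$ takes integer values, a set in convex position lifts to the vertex set of a lattice polytope.

**Corollary 2.** *If $F$ takes values in $\{0,\dots,\kappa\}$ with $\kappa\ge1$, then $\Lambda(F)=O(\Lambda_0)$, where*
$$\Lambda_0=\min\big\{\kappa(PN)^{1/3},\ \sqrt{\kappa PN},\ PN\big\}.$$
*If, in addition, the scores are multiples of $2^{-\beta}$ for an integer $\beta\ge0$, then after preprocessing Algorithm 1 finds an exact maximizer in time $O\big((m+\Lambda_0)(\beta+\log2\kappa)\log^3m\big)$.*

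No monotonicity or smoothness is assumed. Substituting $PN\le m^2$ gives the table in the introduction.

### 3.2 Losses Given by a Formula

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This covers formulas built from arithmetic, roots, maxima, minima and case distinctions. Examples are the losses derived from $F_\beta$, Jaccard, G-mean, Matthews correlation and Cohen's kappa, and the three subset losses of [1]. Their tables split into few Monge pieces.

**Theorem 3.** *Let $f:\mathbb R^4\to\mathbb R$ be a fixed semialgebraic function. For every label and every real score vector, an exact maximizer of (1) can be found with $O(m\log m)$ operations and no preprocessing. The implied constant depends only on $f$.*

## 4 Lower Bounds

The OMv conjecture [12] concerns multiplying an $n\times n$ Boolean matrix by $n$ vectors that arrive one at a time. It asserts that no algorithm with error probability at most $1/3$ does this in total time $O(n^{3-\zeta})$, for any $\zeta>0$. Define
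$$e(\lambda)=\min\{\lambda+2/3,\ 1+\lambda/2,\ 2\}.$$

**Theorem 4.** *Assume the OMv conjecture and fix $\zeta>0$. No word RAM algorithm with polynomial preprocessing, even a randomized one with success probability $2/3$ per call, can do either of the following.*

*(i) For a fixed $\lambda>1/3$, find an exact maximizer in time $O(m^{e(\lambda)-\zeta})$ for all integer losses with values at most $m^\lambda$.*

*(ii) For a fixed $1<\lambda\le2$, find a $C_{\mathbf L}m^{-\lambda}$-maximizer in time $O(m^{\lambda-\zeta})$ for all losses.*

*Both statements hold even if $y$ is fixed, the scores have $O(\log m)$ bits, and the loss is non-decreasing in $b$ and $c$ and vanishes only when $b=c=0$.*

For $\lambda\le1/3$, Corollary 2 already matches the time needed to read the scores, up to logarithms.

## 5 Conclusion

Under the OMv conjecture, we have determined the worst-case exponent of loss-augmented inference for preprocessed integer losses of every polynomial range. We have not optimized the logarithmic factors or measured practical performance. It remains open whether the dependence on $\beta$ in Corollary 2 can be removed.

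## A Proof of Theorem 1

The proof uses four lemmas. We begin with the data structure.

**Lemma 5.** *After $O(PN\log^3m)$ preprocessing, $\mathrm{LinMax}$ takes $O(\log^3m)$ time.*

*Proof.* A set of $k$ points in $\mathbb R^3$ can be preprocessed in $O(k\log 2k)$ time so that a maximizer of any linear function is found in $O(\log 2k)$ time [13, 14]. Do this for the points $(z,F(z))$ in each product of two dyadic intervals. Every entry lies in $O(\log^2m)$ such products, and every rectangle is a union of $O(\log^2m)$ of them. $\square$

The second lemma collects the properties of $\delta$-partitions. Part (b) is the source of convex position.

**Lemma 6.** *Let $g=G_r$ on $I_r$, and let $0<\delta\le C_{\mathbf L}$.*

*(a) A block of the $2\delta$-partition meets at most $5$ blocks of the $\delta$-partition.*

*(b) Suppose $x,x'$ lie in blocks of the $\delta$-partition whose indices differ by at least $5$. Then $g(x')-g(x)-\theta(x'-x)>4\delta$ for every subgradient $\theta$ of $g$ at $x$.*

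*(c) The $\delta$-partition has $O(\sqrt{C_{\mathbf L}/\delta}\,\log m)$ blocks.*

*Proof.* Call the intervals $[x_j,x_{j+1}]$ *links*. They have disjoint interiors, and each has sag greater than $\delta$. Sag is unchanged when an affine function is subtracted from $g$, and it is at most the total variation. An interval that meets six blocks contains four links. Hence:

($*$) On an interval that meets at least six blocks, $g$ minus any affine function has total variation greater than $4\delta$.

For (a), subtract the chord of the $2\delta$-block. The difference is convex, vanishes at both ends and is at least $-2\delta$. Its variation is therefore at most $4\delta$, and ($*$) gives the claim.

For (b), subtract the supporting line at $x$ with slope $\theta$. The difference vanishes at $x$ and is non-decreasing as we move towards $x'$. Its value at $x'$ therefore equals its variation, which exceeds $4\delta$ by ($*$).

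For (c), cut $I_r$ at its midpoint and at the points at distance $1,2,4,\dots$ from the nearer end. There are $O(\log m)$ cuts, and each is interior to at most one link. Links have length at least $2$, so none lies in an end piece. Every other piece has, for some $j$, length at most $2^j$ and distance at least $2^j$ from both ends. The values of $g$ on $I_r$ span at most $C_{\mathbf L}$, so by convexity the slopes on this piece lie in $[-C_{\mathbf L}2^{-j},C_{\mathbf L}2^{-j}]$.

Suppose the piece contains $k$ links, with lengths $\ell_i$ and slope increases $\Delta_i$. Each has $\delta<\mathrm{sag}\le\ell_i\Delta_i$. By Cauchy–Schwarz,
$$k\sqrt\delta\le\sum_i\sqrt{\ell_i\Delta_i}\le\sqrt{2^j\cdot2C_{\mathbf L}2^{-j}}=\sqrt{2C_{\mathbf L}}.$$
Summing over the pieces proves (c). $\square$

Next we show that the search never discards the optimum. Fix a maximizer $z^*$ of $V$ and write $V^*=V(z^*)$.

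**Lemma 7.** *In every phase, $V(\hat z)\ge V^*-2\delta$. Every box $Q$ kept in line 10 satisfies $V(z_Q)\ge V^*-4\delta$.*

*Proof.* We have $z^*\in I_1\times I_2$. Otherwise, moving one coordinate to a minimizer of $G_r$ would gain more than $C_{\mathbf L}$ in score and lose at most $C_{\mathbf L}$ in loss.

Write $G(z)=G_1(b)+G_2(c)$. On a $\delta$-box $Q$, the sum $\bar G$ of the two chords satisfies $G\le\bar G\le G+2\delta$. Since $z_Q$ maximizes $F-\bar G$ on $Q$, every $z\in Q$ has
$$V(z)\le F(z)-\bar G(z)+2\delta\le F(z_Q)-\bar G(z_Q)+2\delta\le V(z_Q)+2\delta.$$
Suppose a member of $\mathcal K$ contains $z^*$ at the start of a phase. Then the $\delta$-box $Q^*$ containing $z^*$ belongs to $\mathcal Q$, and
$$V(\hat z)\ge V(z_{Q^*})\ge V^*-2\delta\ge V(\hat z)-2\delta.$$
So $Q^*$ is kept, and the first claim follows by induction. The second follows from the first and the rule in line 10. $\square$

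The last lemma bounds the number of survivors independently of $\delta$.

**Lemma 8.** *At all times, $|\mathcal K|\le25\Lambda(F)$.*

*Proof.* This is clear initially. After line 10, color each box by its two block indices modulo $5$. Let $S$ be the set of points $z_Q$ from the kept boxes of one color. It suffices to show that $S$ is in convex position.

Fix $z\in S$, and let $\theta$ consist of subgradients of $G_1$ and $G_2$ at its coordinates. For any other $z'\in S$, the block indices differ by at least $5$ in some coordinate. Apply Lemma 6(b) in that coordinate and convexity in the other. This gives
$$G(z')-G(z)-\langle\theta,z'-z\rangle>4\delta.$$
By Lemma 7, $V(z')-V(z)\ge-4\delta$. Adding the two inequalities and using $F=V+G$ gives (2). $\square$

*Proof of Theorem 1.* Correctness follows from Lemma 7 and line 9. There are $1+\lceil\log_2(C_{\mathbf L}/\epsilon)\rceil$ phases.

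A sag is attained where the sorted flip costs cross the chord slope, so binary search finds it in $O(\log m)$ time. The partitions thus cost $O(m\log m)$ per phase. The initial rectangle is the unique $C_{\mathbf L}$-box, so each phase starts with $\mathcal K$ consisting of $2\delta$-boxes. Lemmas 6(a) and 8 give
$$|\mathcal Q|\le25|\mathcal K|\le625\Lambda(F).$$
Listing these boxes, removing duplicates and calling $\mathrm{LinMax}$ costs $O(|\mathcal K|\log^3m)$. This proves the first bound.

Lemma 6(c) also gives $|\mathcal K|=O((C_{\mathbf L}/\delta)\log^2m)$. The last value of $\delta$ exceeds $\epsilon/4$, so summing the geometric series proves the second bound. $\square$

## B Proofs for Results in Section 3

*Proof of Corollary 2.* Andrews' theorem [10] states that, for fixed $D\ge2$, a full-dimensional polytope in $\mathbb R^D$ with integer vertices and volume $W$ has $O(W^{(D-1)/(D+1)})$ vertices.

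Let $S$ be in convex position. By (2), each lifted point $(z,F(z))$ with $z\in S$ is the unique minimizer of a linear function over the lifted set. It is therefore a vertex of the convex hull, which lies in $[0,N]\times[0,P]\times[0,\kappa]$.

If the hull has dimension three, then $|S|=O(\sqrt{\kappa PN})$. If it has dimension two, add a corner of the box that lies off its plane. The resulting pyramid retains every vertex, so the same bound holds. In lower dimension, $|S|\le2$.

Now split $S$ according to the $\kappa+1$ values of $F$. Each part either has at most two points or is the vertex set of a lattice polygon of area at most $PN$. The case $D=2$ gives $|S|=O(\kappa(PN)^{1/3})$. Also $|S|\le(P+1)(N+1)\le4PN$.

Finally, all objective values are multiples of $2^{-\beta}$. Theorem 1 with $C_{\mathbf L}=\kappa$ and $\epsilon=2^{-\beta-1}$ therefore returns an exact maximizer. $\square$

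*Proof of Theorem 3.* The formula defines $F$ at real arguments. Let
$$A=\{(b,c)\in\mathbb R^2: F(b+1,c+1)-F(b+1,c)-F(b,c+1)+F(b,c)\ge0\}.$$
These sets form a fixed semialgebraic family with parameters $P,N$. We use two standard facts [15].

- There is a $k$, depending only on $f$, such that $A$ and its complement each have at most $k$ connected components, and $A$ meets every axis-parallel line in at most $k$ intervals.
- By quantifier elimination, we can decide in $O(1)$ operations whether a closed square meets both $A$ and its complement. We call such a square *mixed*. For the same reason, two values of $V$ can be compared in $O(1)$ operations.

Let $h$ be the least power of two above $m$. Starting from $[0,h)^2$, split each dyadic square into four as long as its closure is mixed and its side exceeds $1$.

Consider the table entries in a final square of side $\ell>1$. The mixed second differences of $V$ equal those of $F$, so they all have one sign. After reversing the columns if necessary, they are non-negative. The matrix is then totally monotone, and the algorithm of [11] finds its row maxima in $O(\ell)$ operations. A unit square contains at most one entry.

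It remains to count the mixed squares of side $\ell$. If the boundary of such a square meets both sets, then so does one of its four sides. That side contains an endpoint of an interval of $A$ on a grid line. There are $O(kh/\ell)$ such endpoints, each in at most four squares. If instead the boundary lies in one of the two sets, the interior contains a whole component of the other. This happens for at most $2k$ squares.

Every final square other than the root is a child of a mixed square, so $O(kh/\ell)$ of them have side $\ell$. Each of the $O(\log m)$ sizes therefore costs $O(km)$ operations. Sorting adds $O(m\log m)$. $\square$

## C Proofs for Results in Section 4

We use the following consequence of the OMv conjecture, proved in [12] and known as the hardness of OuMv. For any $\zeta>0$, no algorithm with error probability at most $1/3$ can preprocess a Boolean $n\times n$ matrix $M$ in polynomial time and then compute the Boolean products $u^\top Mw$ for $n$ online pairs $(u,w)$ in total time $O(n^{3-\zeta})$.

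The reduction stores the entries of $M$ in lattice points that lie just below a random paraboloid. Let $h,s,K$ be positive integer powers of two, and set
$$P=N=h,\qquad m=2h,\qquad n=\frac hs,\qquad q=\frac K{h^2},\qquad \omega=\frac Kh,\qquad \eta=\frac{qs^2}{16}.$$
We require $s\ge4$, $s^2\le h$ and $\eta\le1$. Note that $\eta/\omega=s^2/(16h)\le1$.

Draw $\alpha_1,\alpha_2\in[\omega,2\omega]$ and $\xi\in[2,3]$ independently and uniformly. Round each up to a multiple of $\eta/(16h)$, and put
$$H(b,c)=q(b^2+c^2)+\alpha_1b+\alpha_2c+\xi.$$
The rounded values can be sampled directly with $O(\log h)$ random bits. Call an entry $z$ a *hit* if the fractional part of $H(z)$ is below $\eta/2$. For $0\le i,j<n$, the *core* $(i,j)$ consists of the $s^2/4$ integer points in $(is,js)+[s/4,3s/4)^2$.

The first lemma shows that each core has a reasonable chance of containing a hit.

**Lemma 9.** *Let $\mu=\eta s^2/16$. Each core contains a hit with probability at least*
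$$\rho=\frac{\mu}{1+2\mu+s^3/h}.$$

*Proof.* Let $H_0$ be the function before rounding. On the table, $0\le H-H_0\le(2h+1)\eta/(16h)<\eta/4$. Let $Z$ count the core points at which $H_0$ has fractional part below $\eta/4$. All of these are hits. Given the slopes, each point is counted with probability $\eta/4$, so $\mathbb EZ=\mu$.

Let $z,z'$ be core points with $\|z-z'\|_\infty=r\ge1$. If both are counted, then $H_0(z')-H_0(z)$ is within $\eta/4$ of an integer. This difference does not involve $\xi$. Conditioned on a suitable one of the two slopes, it is uniform on an interval of length $r\omega$. The part of that interval within $\eta/4$ of an integer has measure at most $(\eta/2)(r\omega+1)$. So both points are counted with probability at most
$$\frac\eta4\cdot\frac\eta2\Big(1+\frac1{r\omega}\Big).$$
At most $8r$ points lie at distance $r$ from $z$, and $r\le s/2$. Therefore
$$\mathbb EZ^2\le\mu\Big(1+\frac\eta2\Big(\frac{s^2}4+\frac{4s}\omega\Big)\Big)=\mu\Big(1+2\mu+\frac{s^3}{8h}\Big).$$
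The claim follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

Call an entry *marked* if it is a hit in a core $(i,j)$ with $M_{ij}=1$. Define the loss table by
$$F(z)=\begin{cases}0&\text{if }z=(0,0),\\ \lfloor H(z)\rfloor&\text{if $z$ is marked},\\ \lfloor H(z)-\eta\rfloor&\text{otherwise.}\end{cases}$$
Away from the origin, $1\le F\le6K+3\le9K$. Increasing either coordinate by one raises $H$ by at least $\omega\ge\eta$, so $F$ is non-decreasing. We extend it to all labels by $f(a,b,c,d)=F(\min\{b,h\},\min\{c,h\})$.

The next lemma turns a pair of Boolean vectors into a score.

**Lemma 10.** *Given $u,w\in\{0,1\}^n$, we can construct in $O(m)$ time a score with $O(\log m)$-bit entries that has the following property. If some core $(i,j)$ with $u_i=w_j=1$ contains a marked entry, then $\phi(t,y)>\xi+3\eta/2$. Otherwise $\phi(t,y)\le\xi+\eta$.*

*Proof.* Let $\psi(x)=q\,(\min\{x,\,s-x,\,s/4\})^2$ on $[0,s]$, and let $\psi=0$ elsewhere. Then $0\le\psi\le\eta$, and $\psi=\eta$ on $[s/4,3s/4]$. Set
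$$g_1(x)=qx^2+\alpha_1x-\sum_iu_i\,\psi(x-is),\qquad g_2(x)=qx^2+\alpha_2x-\sum_jw_j\,\psi(x-js).$$
On an interval $[is,(i+1)s]$ with $u_i=1$, the function $g_1$ is the maximum of two affine functions and a convex quadratic. On the other such intervals it is a convex quadratic. Both $\psi$ and $\psi'$ vanish at $0$ and $s$, so the pieces join with matching derivatives. Thus $g_1$ is convex, and so is $g_2$.

Choose $t$ so that the flip costs are the increments of $g_1$ and $g_2$ at the integers. These increments are non-decreasing and $g_r(0)=0$, so $G_r=g_r$ at every integer. The scores are dyadic rationals with $O(\log m)$ bits. We obtain
$$V(z)=\xi+F(z)-H(z)+B(z),$$
where $0\le B\le2\eta$ everywhere and $B=(u_i+w_j)\eta$ on core $(i,j)$.

Every unmarked entry, including the origin, has $F-H\le-\eta$ and hence $V\le\xi+\eta$. A marked entry has $-\eta/2<F-H\le0$. Its value therefore exceeds $\xi+3\eta/2$ if $u_i=w_j=1$, and is at most $\xi+\eta$ otherwise. $\square$

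*Proof of Theorem 4.* Suppose inference with additive error at most $\eta/2$ takes time $T$ on these tables. Given $M$, draw and preprocess $\lceil\rho^{-1}\ln(10n^2)\rceil$ independent tables. By Lemma 9 and a union bound, with probability at least $9/10$ every core contains a hit in some table.

Given $(u,w)$, run inference on each table with the score from Lemma 10. Answer $1$ if some returned labeling has objective above that table's threshold $\xi+\eta$, and answer $0$ otherwise. On the event above, this answer equals $u^\top Mw$. If the inference algorithm is randomized, using $O(\log m)$ independent copies keeps the total error probability below $1/3$. The time per pair is
$$\tilde O\Big(n^2\cdot\frac{m+T}{\rho n^2}\Big). \tag{3}$$

For (i), first let $1/3<\lambda<2$. Take $K$, and then $s$, to be the largest powers of two with
$$9K\le m^\lambda,\qquad s\le\min\{h^{1/3},\,(h^2/K)^{1/4}\}.$$
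The requirements on $s$ and $\eta$ hold for large $h$, and the loss is at most $m^\lambda$. We have $\mu=Ks^4/(256h^2)\le1$ and $s^3\le h$, so $\rho\ge\mu/4$. Hence
$$\rho n^2\ge\frac{Ks^2}{1024}=\Omega\big(\min\{Kh^{2/3},\,h\sqrt K\}\big)=\Omega\big(m^{e(\lambda)}\big).$$

For (ii), let $n$ be the largest power of two with $288n^2\le m^\lambda$, and set $s=h/n$ and $K=16n^2$. Then $\eta=1$, and the requirements on $s$ hold for large $h$. Here $\mu=s^2/16\ge1$ and $s^3/h\le16\mu$, so $\rho\ge1/19$ and $\rho n^2=\Omega(m^\lambda)$. The permitted error is small enough, because
$$C_{\mathbf L}m^{-\lambda}\le144n^2m^{-\lambda}\le\eta/2.$$

In both cases $\rho n^2=\Omega(m^E)$, where $E>1$ is the exponent in the theorem. If $T=O(m^{E-\zeta})$, then (3) is $\tilde O(n^{2-\zeta'})$ with $\zeta'=\min\{\zeta,E-1\}$, since $n\le m$. The preprocessing is polynomial in $n$, since $s^2\le h$ gives $m\le2n^2$. Consecutive available values of $n$ differ by a bounded factor, so any matrix can be padded with zeros to such a size. This contradicts the hardness of OuMv.

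Finally, (i) for $\lambda\ge2$ follows from the case of any $\lambda'<2$ with $\lambda'>1/3$ and $e(\lambda')>2-\zeta$. $\square$
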